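# A complexity dichotomy for adaptively weighted large-margin classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust large-margin classifiers use bounded losses, and they are often fitted by solving weighted convex problems until the weights stop changing. Global minimization is known to be NP-hard, but the fixed points of such iterations are commonly regarded as cheap. We determine when they are, for every bounded piecewise quadratic margin loss and every number of classes. The answer depends only on the influence function, which is minus the derivative of the loss. Suppose that this function rises only by jumps located away from zero, and that away from zero it falls only continuously. Then $O(n^2)$ convex fits give an exact local minimizer for $n$ observations, whatever the data, the kernel and the tuning parameter. In every other case, finding any fixed point is CLS-hard. For the truncated hinge loss the problem is PLS-complete, and this includes the iteratively weighted angle-based support vector machines at their recommended settings.

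**Keywords:** Computational Complexity; Local Search; Multicategory Classification; Robustness; SVM; Weighted Learning

## 1. Introduction

Large-margin methods are among the standard tools for classification. Their convex losses make training efficient, but a convex loss is unbounded, and a few outliers can move the fitted boundary a long way. Bounded losses were introduced to limit this effect. Examples include $\psi$-learning [12, 18], the truncated hinge or ramp loss support vector machine (SVM) [1, 23, 26], truncated logistic regression [16] and the smooth ramp loss [22].

A bounded loss leads to a non-convex problem, and global minimization of the ramp loss is NP-hard [14]. In practice one solves a sequence of convex problems instead, by the difference of convex functions algorithm (DCA) or by reweighting. Wu and Liu [24] proposed adaptive weights as a way to obtain robustness through convex optimization. Fu et al. [5] developed this idea in the angle-based framework of Zhang and Liu [25]. They studied a continuous weight function and a step weight function, and they related the fixed points of the iteratively weighted SVM to those of the DCA.

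This program rests on the premise that a fixed point is easy to compute, even though a global minimizer is not. The available theory describes such points [5, 21, 24], or finds approximately stationary points at a cost polynomial in the inverse tolerance and in the scale of the data [9, 19]. These guarantees do not bound the time until the set of discarded observations stabilizes, which is the stopping rule used in [5]. In complexity theory, hardness of local solutions is known for Max-Cut [17], for the Hartigan–Wong clustering method [15], and for Karush–Kuhn–Tucker (KKT) points of quadratic programs [4]. To our knowledge, it has not been established for robust classification with a fixed loss.

In this article we settle the question for all bounded piecewise quadratic margin losses. The premise fails for most of them. Finding a fixed point of the truncated hinge loss SVM is as hard as any local search problem, even with two classes. Smoothing the truncation does not make the problem tractable, since it is then as hard as finding the limit points of gradient descent in general. What does help is to smooth the corner of the hinge and keep the truncation sharp, at a strictly negative margin. A simple reweighting rule then stops after $O(n^2)$ convex fits. The lower bounds apply to every algorithm, and the condition separating the two sides can be read from the graph of the loss.

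Section 2 describes the classifiers and the computational problem. Section 3 states the dichotomy and the sharper results behind it. Section 4 applies them to common losses, and Section 5 discusses their scope. The proofs are collected in the Appendix.

## 2. Multicategory classification and weighted learning

We recall the weighted angle-based classifiers in Section 2.1, define fixed points in Section 2.2, and review the complexity classes in Section 2.3.

### 2.1. Weighted angle-based classifiers

Let $(x_1,y_1),\dots,(x_n,y_n)$ be a training sample with $x_i\in\mathbb R^p$ and $y_i\in\{1,\dots,k\}$. The classes are coded by unit vectors $W_1,\dots,W_k\in\mathbb R^{k-1}$ with sum zero and pairwise inner products $-1/(k-1)$. A linear classifier is $f(x)=B(1,x^\top)^\top$, with penalty $J(f)=\|B\|_F^2/2$. Thus the intercept is penalized, as in [5]. The margin of observation $i$ is
$$u_i(f)=\min_{j\ne y_i}\langle f(x_i),W_{y_i}-W_j\rangle .$$
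For a loss $\phi$ and a tuning parameter $\lambda>0$, the objective is
$$F(f)=\sum_i\phi\{u_i(f)\}+n\lambda J(f).\tag{1}$$
When $k=2$, this is the usual binary problem up to scaling.

Weighted learning uses a convex nonincreasing loss $\ell$ and a weight function $\omega\ge0$. Given the current $f$, it sets $w_i=\omega\{u_i(f)\}$ and solves
$$\min_{f'}\ \sum_i w_i\,\ell\{u_i(f')\}+n\lambda J(f').\tag{2}$$
The algorithm IWASVM2 of [5] iterates this step with $\ell(u)=[1-u]_+$ and $\omega=\mathbf 1_{[s,1]}$, where $s\le0$ is the truncation location.

The algorithm IWASVM1 gives each observation $k$ linear margins instead. The margin $\langle f(x_i),W_{y_i}\rangle$ has loss $\gamma[k-1-u]_+$ and weight function $\mathbf 1_{[(k-1)s,\,k-1]}$. Each margin $-\langle f(x_i),W_j\rangle$ with $j\ne y_i$ has loss $(1-\gamma)[1-u]_+$ and weight function $\mathbf 1_{[s,1]}$. Fu et al. [5] recommend $\gamma=1/2$ and $s=-1/(k-1)$.

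### 2.2. Influence functions and fixed points

Fixed points depend on $\ell$ and $\omega$ only through $-\omega\ell'$, so we work with this product.

An *influence function* is a bounded right-continuous function $g:\mathbb R\to[0,\infty)$ with $g(0)>0$ and $\int_0^\infty g<\infty$. We require finitely many breakpoints, between which $g$ has bounded first and second derivatives. Its loss is $\phi(u)=\int_u^\infty g$. Write $\bar g=\sup g$ and
$$\mathcal G(u)=\begin{cases}[g(u),g(u-)]&\text{if } g(u-)>g(u),\\ \{g(u)\}&\text{otherwise.}\end{cases}$$

**Definition 1.** *A classifier $f$ is a fixed point for $g$ if there are coefficients $\alpha_i\in\mathcal G\{u_i(f)\}$ such that $f$ minimizes $n\lambda J-\sum_i\alpha_iu_i$.*

For the step weights above, and for continuous weights, the right-continuous version $g$ of $-\omega\ell'$ satisfies $\mathcal G(u)=-\omega(u)\,\partial\ell(u)$. By the chain rule for subgradients, Definition 1 then says exactly that (2) returns $f$. The condition $g(0)>0$ excludes the case in which $f=0$ is always a fixed point.

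Every local minimizer of (1) is a fixed point. Indeed, $\psi_u(h)=\max\{-\alpha h:\alpha\in\mathcal G(u)\}$ is convex and nonincreasing, and $\phi(u+h)\le\phi(u)+\psi_u(h)+o(|h|)$. A local minimizer therefore minimizes the convex function obtained by substituting these approximations in (1), and the chain rule supplies the $\alpha_i$.

We call $g$ *rational* if its breakpoints are rational and each piece is a ratio of polynomials with rational coefficients. We call it *polygonal* if, in addition, it is piecewise linear with compact support. Polygonal influence functions correspond to the bounded, continuous, nonincreasing, piecewise quadratic losses with rational parameters and a negative right derivative at zero.

### 2.3. Complexity of local search

Let $\mathrm{Fix}(g,k)$ be the problem of computing some fixed point, given a rational sample and a rational $\lambda>0$ written in binary. A classifier is represented by the coefficients of its scores $\langle f,W_j\rangle$, in terms of which the margins and the penalty have rational coefficients.

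The class PLS [8] consists of the discrete local search problems in which costs and improving moves can be computed in polynomial time. Its subclass CLS [2] captures the computation of high-precision limit points of gradient descent on bounded polytopes [3]. Under cryptographic assumptions, CLS contains problems with no polynomial-time algorithm [7]. We use two known results.

**(R1)** Given a graph with nonnegative integer edge weights, it is PLS-complete to find a cut whose weight cannot be increased by moving one vertex [17].

**(R2)** Computing a KKT point of a rational quadratic program over a bounded polytope is in CLS [3, 4]. Given a rational quadratic $q$ and a tolerance $\delta>0$ in binary, it is CLS-hard [4] to find $x\in[-1,1]^d$ such that $\partial_jq(x)\ge-\delta$ whenever $x_j<1$, and $\partial_jq(x)\le\delta$ whenever $x_j>-1$.

Our reductions need the margins of a fixed point only to polynomially many binary digits. Hardness is understood in this sense when fixed points can be irrational. It carries over to local minimizers by Section 2.2.

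## 3. Complexity of robust weighted learning

Section 3.1 gives the main theorem. Section 3.2 treats the tractable case, and Sections 3.3 and 3.4 treat step weights and continuous weights.

### 3.1. The dichotomy

Consider the following condition on an influence function.

**(T)** The function $g$ is nonincreasing between its upward jumps, it has no upward jump at zero, and it has no downward jump except possibly at zero.

**Theorem 1.** *Let $k\ge2$ and let $g$ be polygonal. If (T) holds, then a fixed point that is a strict local minimizer of (1) can be computed in polynomial time. If (T) fails, then $\mathrm{Fix}(g,k)$ is CLS-hard.*

Hence, unless all of CLS is solvable in polynomial time, (T) is necessary and sufficient for tractability, both of fixed points and of local minimizers.

### 3.2. Tractable weighted learning

Let $c_1<\dots<c_r$ be the upward jumps of $g$. They divide the line into $I_0=(-\infty,c_1)$, $I_1=[c_1,c_2)$, and so on up to $I_r=[c_r,\infty)$. Under (T), the restriction of $\phi$ to $I_m$ extends to a convex nonincreasing loss $\phi_m\ge\phi$, constructed in Appendix B. The algorithm assigns a piece $m_i$ to each margin and changes one assignment at a time.

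*Step 1 (Initialization).* Take any classifier $f^0$, and choose $m_i$ with $u_i(f^0)\in I_{m_i}$.

*Step 2 (Convex fit).* Let $f$ minimize $\sum_i\phi_{m_i}\{u_i(f)\}+n\lambda J(f)$.

*Step 3 (Update).* Stop if every $u_i(f)$ is interior to $I_{m_i}$. Otherwise pick one index $i$ for which this fails. If $u_i(f)$ is the left endpoint of $I_{m_i}$, decrease $m_i$ by one; if not, reassign $i$ to the interval containing $u_i(f)$. Return to Step 2.

**Theorem 2.** *Let $g$ be any influence function that satisfies (T) and $\sup_u u^2|g'(u)|<\infty$. The algorithm stops after at most $C_gn^2$ convex fits, at a strict local minimizer $f$ of (1) with $F(f)\le F(f^0)$. The constant $C_g$ depends only on $g$. The same bound holds for kernel learning, where $J$ is half the squared norm of a reproducing kernel Hilbert space.*

The proof considers the rescalings $tf$ of the current fit. Reassigning a margin near $c_m\ne0$ changes the derivative in $t$ by a constant, whereas the curvature in $t$ is $O(n)$ for every data set. Each update therefore gains order $1/n$. Single-point updates were used for a related purpose in clustering by Har-Peled and Sadri [6].

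### 3.3. Step weights

The rescaling argument breaks down in two ways. An upward jump at zero is invisible to rescaling, and a corner such as that of the hinge can hold the scale fixed. Each of them makes the problem hard.

**Theorem 3.** *Let $k\ge2$ and let $g$ be rational. Then $\mathrm{Fix}(g,k)$ is PLS-hard if*

*(i) $g$ has an upward jump at zero, or*

*(ii) $g$ has an upward jump, and also a downward jump at a nonzero point.*

*If moreover $g$ is polygonal and nonincreasing between its upward jumps, the problem is PLS-complete. For hardness in case (i), only $g(0-)$ and $g(0)$ need to be rational.*

**Theorem 4.** *For every $k\ge2$ and every rational $s\le0$, computing a fixed point of IWASVM2 is PLS-complete. The same is true of IWASVM1 for all rational $\gamma\in(0,1)$ and $s\in[-1,0)$.*

Both theorems rest on the following result.

**Proposition 1.** *Given a symmetric positive definite matrix $Q$ with even integer entries and a vector $b$ with odd integer entries, it is PLS-hard to find $z\in\{0,1\}^m$ such that*
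$$z_i=\mathbf 1\{(Qz-b)_i>0\},\qquad i=1,\dots,m.\tag{3}$$

Here $z_i$ will record whether observation $i$ is retained, and $Q$ will be a Gram matrix. Positive definiteness is the main difficulty. A retained observation pulls the classifier toward itself and so resists being discarded. The classical reductions [11, 17] rely on moves whose gains are exponentially small relative to the weights involved, and this resistance blocks such moves. We avoid the problem by spreading the objective over layers, each of which needs only polynomial relative precision.

### 3.4. Continuous weights

One might hope to remove the difficulty by letting the influence rise gradually. This lowers the complexity class, but the problem remains hard.

**Theorem 5.** *Let $k\ge2$ and let $g$ be rational, with $g'>0$ on some interval. Suppose that for some $b,\beta,r>0$ we have $g=0$ on $[b,\infty)$ and $g(b-v)\ge\beta v$ for $0<v\le r$. Then $\mathrm{Fix}(g,k)$ is CLS-hard. If $g$ is polygonal and has no upward jump, then $\mathrm{Fix}(g,2)$ is CLS-complete.*

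## 4. Examples

Table 1 applies the theorems to losses from the literature. The last row uses the continuous weight function of [5], which is applied there for a single step. Iterating it to convergence is CLS-hard.

**Table 1.** Complexity of computing a fixed point, for any fixed $k\ge2$ and rational parameters.

| Loss or weighting | Complexity |
|---|---|
| Hinge truncated at any $s\le0$ [23] | PLS-complete |
| Squared or Huberized hinge truncated at $s=0$ | PLS-complete |
| Logistic loss truncated at $s=0$ | PLS-hard |
| Squared or Huberized hinge truncated at $s<0$ | Polynomial time |
| Logistic [16] or differentiable large-margin unified machine [13] loss truncated at $s<0$ | $O(n^2)$ convex fits |
| Smooth ramp loss [22] | CLS-hard; CLS-complete for $k=2$ |
| Hinge with weight $1/(1+\lvert u\rvert)$ | CLS-hard |

Tractability is compatible with the statistical requirements of [5]. Take $\ell(u)=[1-u]_+^2$ and $s=-1/(3k)$. Then $\ell(0)-\ell(1)>(k-1)\{\ell(s)-\ell(0)\}$, so the truncated loss is Fisher consistent by Theorem 2 of [5]. It is also bounded, and by Theorem 1 an exact local minimizer can be computed in polynomial time.

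## 5. Conclusion

Weighted convex learning can solve a robust classification problem locally and exactly in polynomial time, but only for losses of a particular shape. Among bounded piecewise quadratic losses, the influence must rise by jumps and fall continuously, as specified in (T). This suggests replacing the hinge by a differentiable loss and truncating it strictly below zero.

The lower bounds are worst-case statements. They use numbers written in binary, a penalized intercept, and a tuning parameter that is part of the input. They do not preclude fast convergence on typical data or cheap solutions of low accuracy. Two questions remain open. When a polygonal $g$ has both an increasing piece and an upward jump, and Theorem 3 does not apply, we prove CLS-hardness without identifying the exact class. Losses such as the sigmoid, whose influence is smooth and never vanishes, are not covered by Theorem 5.

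## Appendix A. Technical details on Gram matrices

The reductions specify a matrix $K$ and study the system
$$u=K\alpha,\qquad \alpha_i\in\mathcal G(u_i).\tag{A.1}$$

**Lemma 1.** *Let $K$ be rational and positive semidefinite, with $\mathbf 1$ in its range. For every $k\ge2$, one can construct in polynomial time a sample containing all $k$ classes, and a value of $\lambda$, such that the margins of the class 1 observations at every fixed point satisfy (A.1).*

*Proof.* Let $\tilde K$ be block diagonal with $k$ copies of $K$, and give label $y$ to block $y$. Solve $\tilde Ke=\mathbf 1$ and put $\tau=\mathbf 1^\top e>0$. By the Cauchy–Schwarz inequality, $\tau\tilde K-\mathbf 1\mathbf 1^\top$ is positive semidefinite. Compute its $LDL^\top$ factorization. A pivot $a/a'=aa'/a'^2$ is a sum of polynomially many rational squares, by the binary expansion of $aa'$. This gives rational vectors $x_i$ such that the vectors $(1,x_i^\top)^\top$ have Gram matrix $\tau\tilde K$.

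The blocks span orthogonal subspaces, so the minimization in Definition 1 separates. The part for class 1 is strictly convex. It is invariant under the orthogonal maps that fix $W_1$ and permute the other vertices. Its minimizer therefore has the form $f(x_i)=h_iW_1$, with margin $\kappa h_i$, where $\kappa=k/(k-1)$. Minimizing gives $u=\kappa^2\tau K\alpha/(n\lambda)$. Take $n\lambda=\kappa^2\tau$. $\square$

The next lemma places margins near prescribed values.

**Lemma 2.** *Let $g$ be rational with no upward jump at zero. There is a rational $a>0$, depending only on $g$, with the following property. On a finite index set $O$, take rational numbers $v_i$ and $\alpha_i^0\in[0,\bar g]$, and a rational positive definite matrix $H$. Add $N_0\ge1$ further indices with $v_i=a$, extend $H$ by zeros, and put*
$$P=N_0ag(a),\quad S=\bar g\sum_{i\in O}|v_i|,\quad R=P+\sum_{i\in O}v_i\alpha_i^0,\quad K=vv^\top/R+H .$$
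*If $P\ge8S$, then Lemma 1 applies to $K$. Every solution of (A.1) satisfies $u=\rho v+H\alpha$, where*
$$\sum_{i\in O}v_i(\alpha_i-\alpha_i^0)=R'(\rho-1)\quad\text{for some }R'\ge P/2.\tag{A.2}$$
*In particular, $|\rho-1|\le2S/P$.*

*Proof.* Since $g(0-)\ge g(0)>0$, we can choose $a$ so small that the following hold. First, $g(u)\ge g(0)/2$ for $|u|\le4a\bar g/g(0)$. Second, $g$ is $L$-Lipschitz on the positive part of this interval, with $La\le g(a)/4$. Third, $g(a)\le2g(0)$.

We have $R\ge7P/8>0$, so $K$ is positive semidefinite. Its range contains $v$ and all vectors supported on $O$, and hence contains $\mathbf 1$.

Put $\rho=v^\top\alpha/R$. Then $|\rho|\le(N_0a\bar g+S)/R<3\bar g/g(0)$. The added indices have margin $\rho a$, so their coefficients are at least $g(0)/2\ge g(a)/4$. Thus $R\rho\ge P/4-S>0$, and these coefficients equal $g(\rho a)$. Consequently
$$R(\rho-1)=N_0a\{g(\rho a)-g(a)\}+\sum_{i\in O}v_i(\alpha_i-\alpha_i^0).$$
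The first term on the right is at most $P|\rho-1|/4$ in absolute value, which proves (A.2). $\square$

## Appendix B. Proof of Theorem 2

If $r=0$, the loss is convex and one fit suffices. Otherwise let $j_0$ be the smallest size of an upward jump. Choose a rational $\eta>0$, smaller than the gaps between the $c_m$, such that $g$ varies by at most $j_0/2$ on each of $[c_m-\eta,c_m)$ and $[c_m,c_m+\eta]$. Under (T) we also require $2\eta\le|c_m|$.

Let $g_m=g$ on $I_m$. To the left of $I_m$, continue $g_m$ linearly so that it reaches $\bar g$ at distance $\eta$. To the right, continue it linearly so that it reaches $0$ at distance $\eta$. Keep it constant beyond these points. Then $g_m$ is nonincreasing and is continuous at the endpoints of $I_m$. We have $g_m\ge g$ to the left of $I_m$ and $g_m\le g$ to the right. In both cases the difference is at least $j_0/2$ within distance $\eta$ of $I_m$.

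Define $\phi_m$ by $\phi_m'=-g_m$ and $\phi_m=\phi$ on $I_m$. It is convex and nonincreasing, and $\phi_m\ge\phi\ge0$. With $\Delta=\eta j_0/2$, we have $\phi_m-\phi\ge\Delta$ at distance $\eta$ or more from $I_m$. Under the hypotheses, $\phi_m$ is continuously differentiable away from zero, and $u^2\phi_m''(u)\le C$ for a constant $C$.

For an assignment $\mathbf m$, let $G_{\mathbf m}$ be the objective of Step 2, $f$ its minimizer, and $V(\mathbf m)$ its minimum. With $A=\max_m\phi_m(0)$,
$$0\le n\lambda J(f)\le V(\mathbf m)\le G_{\mathbf m}(0)\le An.\tag{B.1}$$
Suppose Step 3 moves an index with margin $u$ from piece $m$ to piece $m'$, giving the assignment $\mathbf m'$. Since $\phi_{m'}(u)=\phi(u)$, we have $G_{\mathbf m'}(f)\le V(\mathbf m)$. If $u$ is at distance $\eta$ or more from $I_m$, the decrease is at least $\Delta$.

Otherwise $m'$ is adjacent to $m$, $|u|\ge\eta$, and $|g_m(u)-g_{m'}(u)|\ge j_0/2$. The margins are positively homogeneous, so $G_{\mathbf m}(tf)$ is differentiable in $t>0$, with derivative zero at $t=1$. Hence $\psi(t)=G_{\mathbf m'}(tf)$ satisfies
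$$|\psi'(1)|=|u|\,|g_m(u)-g_{m'}(u)|\ge\Delta .$$
On $[1/2,3/2]$, each loss term has second derivative in $t$ at most $4C$. By (B.1), the penalty has second derivative at most $2An$. Thus $\psi'$ is $C_1n$-Lipschitz there, where $C_1=\max(4C+2A,2\Delta)$. Moving $t$ by $\Delta/(C_1n)$ in the descending direction gives
$$V(\mathbf m')\le V(\mathbf m)-\Delta^2/(2C_1n).$$
This inequality therefore holds in both cases, and by (B.1) there are at most $2AC_1n^2/\Delta^2$ updates.

At termination, $F=G_{\mathbf m}$ near $f$. Since $G_{\mathbf m}$ is strictly convex, $f$ is a strict local minimizer. The initial assignment satisfies $V(\mathbf m)\le G_{\mathbf m}(f^0)=F(f^0)$, so $F(f)\le F(f^0)$. The argument uses only that the margins are continuous, concave and positively homogeneous, and that $J$ is half a squared Hilbert norm. It thus applies to kernel learning. $\square$

## Appendix C. Proof of Proposition 1

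We reduce from (R1) in four steps. The use of two alternating copies of a solution, and of decreasing weights along a circuit, comes from the classical reductions [11, 17]. The notation of this appendix is local.

**Step 1: a chain of cuts with small scores.** Let the graph have $p$ vertices, and let $v(x)<2^M$ be the weight of the cut $x\in\{0,1\}^p$. Let $S(x)$ be the first improving neighbor of $x$, or $x$ itself if there is none. If $v(x')>v(x)$, let $d(x,x')\in\{1,\dots,M\}$ be the highest binary position in which the two weights differ. Otherwise put $d(x,x')=0$. Let $L=M+1$, and fix an arbitrary cut $X^0=X^{L+1}$.

**Lemma 3.** *Suppose that the cuts $X^1,\dots,X^L$ satisfy*
$$d(X^{l-1},X^l)\ge\max\{d(X^{l-1},S(X^{l-1})),\,d(X^{l-1},X^{l+1})\},\quad l=1,\dots,L.\tag{C.1}$$
*Then one of $X^0,\dots,X^{L-1}$ is locally optimal.*

*Proof.* Suppose not. Then $d_l=d(X^{l-1},X^l)\ge1$ for all $l\le L$. For $l<L$, the number $v(X^l)$ has digit 1 in position $d_l$ and digit 0 in position $d_{l+1}$. Hence $d_l\ne d_{l+1}$ and $d(X^{l-1},X^{l+1})=\max(d_l,d_{l+1})$. Now (C.1) gives $M\ge d_1>\dots>d_{M+1}\ge1$, which is impossible. $\square$

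**Step 2: scores as counts of conjunctions.** Iterated addition and comparison of binary integers have polynomial-time constructible circuits of fan-in two and logarithmic depth [20]. The same is therefore true of $v$, $S$ and $d$. Fix such a circuit with input $(x,x')$ and outputs $\mathbf 1\{d(x,x')\ge j\}$ for $j=1,\dots,M$, in which the inputs of each gate are distinct.

A *record* $R$ consists of a cut $x(R)$ and one bit for each gate. Form a list $\mathcal E$ of conjunctions of literals in $(x,R)$ as follows. For each gate and each row of its truth table, include $M+1$ copies of the conjunction stating that the gate's input and output bits form that row. For each output gate, include the literal stating that its bit is 1.

Let $\Phi(x,R)$ count the true conjunctions, and let $\Phi_0$ be $M+1$ times the number of gates. An inconsistent gate costs $M+1$, while the outputs contribute at most $M$. Hence
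$$\Phi(x,R)\le\Phi_0+d\{x,x(R)\},\tag{C.2}$$
with equality when the gate bits are correct.

The *target* $T^l$ is the record whose cut is the better of the two candidates on the right of (C.1), the first in case of a tie, and whose gate bits are correct for $x=X^{l-1}$. Consider the bits of $T^l$, and the truth values of the conjunctions $e\in\mathcal E$ at $(X^{l-1},T^l)$. Each is computed by a binary AND/OR formula of logarithmic depth in the literals of $X^{l-1}$ and $X^{l+1}$. We use a separate formula, with at least one gate, for each of them.

**Step 3: a layered network.** The network has two kinds of units: binary *switches*, and *sliders* with values in $[0,1]$. The literals of a slider $t$ are $t$ and $1-t$. We define a polynomial $U$ in which each monomial contains at most one switch and at most one slider. The *field* of a unit is the partial derivative of $U$ with respect to it.

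Each unit belongs to a layer $l\in\{1,\dots,L\}$. For an even integer $Z$ chosen below, put
$$\pi_l=Z^{-2l},\qquad\mu_l=Z^{-2l-1},\qquad\nu_l=Z^{-2l-4}.$$
A state is *stable* if every unit in layer $l$ with field at least $\nu_l$ equals 1, and every unit with field at most $-\nu_l$ equals 0.

Layer $l$ has sliders for two records $R^0,R^1$, a selector $c$, and an output cut $X^l$. Write $c_1=c$ and $c_0=1-c$. Dropping the layer subscript on the weights, we add the following terms to $U$.

(a) For each vertex $j$, with new switches $\sigma_{0j}$ and $\sigma_{1j}$, add
$$8\mu\sum_{r=0}^1\sigma_{rj}(c_r+R^r_j-3/2)+\mu X^l_j(2\sigma_{0j}+2\sigma_{1j}-1).$$

(b) Each gate of each formula from Step 2 has its own switch $\sigma$ and output slider $t$. If it has inputs $y_1,y_2$ and depth $h$, where the root has depth 1, add
$$16^h\nu\{8\sigma(y_1+y_2-\vartheta)+t(2\sigma-1)\}.$$
Here $\vartheta=3/2$ for AND and $\vartheta=1/2$ for OR.

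(c) For each record position $j$, add $\nu(R_j^0+R_j^1)(2\sigma-1)$, where $\sigma$ is the root switch of the formula for $T^l_j$. Also add the single term $\nu c$.

(d) For $e\in\mathcal E$ and $r\in\{0,1\}$, with a new switch $\sigma_{re}$, add
$$\sigma_{re}\{\pi(c_r+\Sigma_e^r-|e|)+\nu(2t_e-1-2c_r)\}.$$
Here $\Sigma_e^r$ is the sum of the $|e|$ literals of $e$ at $(X^{l-1},R^r)$, and $t_e$ is the root slider of the formula for $e$.

The only units of layer $l$ that appear in other layers are the $X^l_j$. Since $\pi_{l+1}=\nu_{l-1}=\mu_l/Z$ and the formulas have logarithmic depth, the other layers contribute at most $\mu_l/Z$ times a polynomial to the field of $X^l_j$. Choose $Z$ of polynomial size so that this contribution is at most $\mu_l/2$ in absolute value, and so that $8p\mu_l+4\nu_l\le\pi_l$.

**Lemma 4.** *In a stable state, the $X^l$ are binary and satisfy (C.1).*

*Proof.* The fields of $c$ and $R_j^r$ depend only on switches, and they are odd multiples of $\nu$. These sliders are therefore binary in every layer. Call $R^r$ *active* if $c_r=1$, and write $R^{r'}$ for the other record.

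In (a), each switch has field at least $4\mu$ if its selector literal and record bit both equal 1, and at most $-2\mu$ otherwise. Thus $\sigma_{rj}=R^r_j$ and $\sigma_{r'j}=0$. The choice of $Z$ then gives $X^l=x(R^r)$.

Next, all formulas are evaluated correctly, by induction from the leaves. Given binary inputs, the switch of a gate at depth $h$ receives from (b) a field of the correct sign and of size at least $2\cdot16^h\nu$. The terms (c) alter it by at most $4\nu$. The output slider then receives a field of the correct sign and of size $16^h\nu$. Its parent gate, or the terms (d) in the case of a root, alter this by at most one half.

In (d), $c_r+\Sigma_e^r-|e|$ is one minus the number of false literals, counting $c_r$ as a literal. It follows that $\sigma_{re}=1$ exactly when $e$ holds at $(X^{l-1},R^r)$. Likewise, $\sigma_{r'e}=1$ exactly when $e$ holds both at $(X^{l-1},R^{r'})$ and at $(X^{l-1},T^l)$.

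Now consider a slider $R_j^{r'}$. It receives no field from (a). Every contribution from (d) points toward $T^l_j$, and (c) contributes $\nu$ in the same direction. Hence $R^{r'}=T^l$.

Finally, the derivative of $U$ in the direction that increases $c_r$ is at most
$$(\pi-2\nu)\{\Phi(X^{l-1},R^r)-\Phi(X^{l-1},T^l)\}+8p\mu+\nu .$$
If the difference in braces were negative, this would be at most $-\nu$, contradicting $c_r=1$. So $\Phi(X^{l-1},R^r)\ge\Phi(X^{l-1},T^l)$, and (C.2) yields (C.1). $\square$

**Step 4: making the quadratic convex.** Let $N$ be the number of units. Index the switches by $i$ and the sliders by $j$, and now write $\nu_i,\nu_j$ for the thresholds of their layers. Only equal or adjacent layers interact. Hence the coefficient $a_{ij}$ of $\sigma_it_j$ in $U$ satisfies $|a_{ij}|\le\Theta\min(\nu_i,\nu_j)$ for an integer $\Theta$ of polynomial size.

Put $D_j=2N^2\Theta^2\nu_j$ and $H=4N^2\Theta^2$. Replace each slider by an average $t_j=H^{-1}\sum_{a=1}^Hz_{ja}$ of binary variables, and define
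$$P=U+\sum_i\frac{\nu_i\sigma_i^2}{4}+\sum_jD_j\Big(\frac{t_j^2}{2}-\frac1{H^2}\sum_{a=1}^Ha\,z_{ja}\Big).$$
This quadratic is convex. Indeed, $a_{ij}^2\le\Theta^2\nu_i\nu_j$ implies that each form $\nu_i\sigma_i^2/(4N)+a_{ij}\sigma_it_j+D_jt_j^2/(2N)$ is nonnegative. If $h_i,h_j$ denote the fields of $U$, then
$$\partial P/\partial\sigma_i=h_i+\nu_i\sigma_i/2,\qquad \partial P/\partial z_{ja}=\{h_j+D_j(t_j-a/H)\}/H .$$

Call a binary variable *violated* if it equals 0 and has a positive derivative, or equals 1 and has a negative derivative. An unstable switch is violated. Suppose that the slider $t_j=q/H$ is unstable. If $h_j\ge\nu_j$ and $q<H$, then $z_{ja}=0$ for some $a\le q+1$, and its derivative is positive because $D_j/H=\nu_j/2$. If $h_j\le-\nu_j$ and $q>0$, then $z_{ja}=1$ for some $a\ge q$, and its derivative is negative. Thus a binary vector with no violated variable gives a stable state.

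Collect all binary variables in $z$. Scale $P$ so that its gradient is $Q_0z-b_0$, where all entries of $Q_0$ and $b_0$ are multiples of 4. Put $Q=Q_0+2I$ and $b=b_0+\mathbf 1$. Then $Q$ is positive definite, and $(Qz-b)_i$ has the sign of $(Q_0z-b_0)_i$ whenever the latter is nonzero. A solution of (3) therefore has no violated variable. By Lemmas 3 and 4, it yields a locally optimal cut. The construction takes polynomial time. $\square$

## Appendix D. Proof of Theorem 3

Let $(Q,b)$ be an instance of Proposition 1. Let $c$ be the location of an upward jump, with $c=0$ in case (i). Put
$$j_c=g(c)-g(c-),\qquad h=j_cb+g(c-)Q\mathbf 1 .$$
We use a small rational $\varepsilon>0$. Here $o(1)$ denotes a quantity bounded by $\varepsilon$ times a computable number of polynomial bit length that does not depend on $\varepsilon$. An $\varepsilon$ of polynomial bit length makes all such terms as small as needed.

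We construct $K$ with $m$ *working* indices on which every solution of (A.1) satisfies
$$(u_i-c)/\varepsilon=(Q\alpha-h)_i+o(1),\tag{D.1}$$
where $\alpha$ is restricted to the working indices. This suffices. Indeed, (D.1) gives $u_i=c+o(1)$, so $\alpha_i=g(c-)+j_cz_i+o(1)$ with $z_i=\mathbf 1\{u_i\ge c\}$. Hence
$$(u_i-c)/\varepsilon=j_c(Qz-b)_i+o(1).$$
The entries of $Qz-b$ are odd, so $z$ solves (3). Lemma 1 then completes the reduction.

*Case (i).* Add two indices $0$ and $0'$. With $\tilde h=h/g(0)$, put
$$K=\varepsilon\begin{pmatrix}D&D&0\\D&2D&-\tilde h^\top\\0&-\tilde h&Q\end{pmatrix},\qquad D>\max\{\tilde h^\top Q^{-1}\tilde h,\ 2\bar g\|\tilde h\|_1/g(0)\}.$$
This matrix is positive definite, and all margins are $o(1)$. Since $u_0=\varepsilon D(\alpha_0+\alpha_{0'})\ge0$, we have $\alpha_0=g(0)+o(1)$. The choice of $D$ then gives $u_{0'}>0$, so $\alpha_{0'}=g(0)+o(1)$. The working rows now give (D.1).

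*Case (ii).* By case (i), we may assume that there is no upward jump at zero. Let $c_*\ne0$ be a downward jump, of size $j_*$. Apply Lemma 2 with a block diagonal $H$ and two groups of indices.

- The $m$ working indices have $v_i=c-\varepsilon h_i$, $\alpha_i^0=0$ and block $\varepsilon Q$.
- There are $N_1$ *pins*, with $v_i=c_*$, $\alpha_i^0$ the midpoint of $\mathcal G(c_*)$, and block $\varepsilon^2I$.

Choose $N_1=O(m)$ with $N_1|c_*|j_*/4>m\bar g(|c|+1)$. A pin has margin $\rho c_*+\varepsilon^2\alpha_i$. Take $N_0=O(m)$ so large that these margins lie in a neighborhood of $c_*$ on which $g$ is within $j_*/4$ of its one-sided limits at $c_*$.

Suppose that $|(\rho-1)c_*|>\varepsilon^2\bar g$. Then every pin has its margin strictly on the same side of $c_*$ as $\rho c_*$. It contributes at least $|c_*|j_*/4$ to the left side of (A.2), with sign opposite to that of $\rho-1$. The working indices contribute at most $m\bar g(|c|+1)$ in absolute value, so (A.2) fails. Hence $\rho=1+O(\varepsilon^2)$, and $u=\rho v+H\alpha$ gives (D.1).

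*Membership in PLS.* The construction of the $\phi_m$ in Appendix B requires only that $g$ be nonincreasing between its upward jumps. It gives $-\partial\phi_m(u)=\mathcal G(u)$ on $I_m$. For polygonal $g$, each convex fit is a rational convex quadratic program, which can be solved exactly in polynomial time [10].

Use the assignments $\mathbf m$ as feasible solutions, with cost $V(\mathbf m)$. If $f$ minimizes $G_{\mathbf m}$, define the neighbor $\mathbf m'$ by $u_i(f)\in I_{m_i'}$. Then
$$V(\mathbf m')\le G_{\mathbf m'}(f)=F(f)\le V(\mathbf m).$$
If the neighbor is not strictly better, then $f$ minimizes $G_{\mathbf m'}$ and is a fixed point. $\square$

## Appendix E. Proof of Theorem 4

IWASVM2 has influence function $\mathbf 1_{[s,1)}$, so Theorem 3 applies. For $k=2$, IWASVM1 is the same problem up to scaling. The membership argument in Appendix D applies to the $nk$ margins of IWASVM1 without change. It remains to prove hardness of IWASVM1 for $k\ge3$.

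Take $N$ identical *anchor* observations of class 2, with $v_i=1$, and $m$ working observations of class 1, with
$$v_i=\frac{-s+\varepsilon h_i}{k-1},\qquad h=(1-\gamma)b+\Big(\frac1{k-1}-1+\gamma\Big)Q\mathbf 1 .$$
Put $\beta=\gamma/\{2(k-1)\}$ and $K=vv^\top/(N\beta)+\varepsilon Q$, where $Q$ is extended by zeros on the anchors. The range of $K$ contains $\mathbf 1$. As in Lemma 1, we can choose rational covariates and $\lambda$ so that the augmented covariates have Gram matrix $n\lambda K$. At a fixed point,
$$f(x_i)=\sum_lK_{il}\zeta_l,\qquad \zeta_l=\alpha_{l,y_l}W_{y_l}-\sum_{j\ne y_l}\alpha_{l,j}W_j ,$$
where $\alpha_{l,j}\ge0$ are the coefficients of the $k$ margins of observation $l$.

Let $q$ be the common value of $f$ at the anchors, and let $\bar\zeta$ be the average of their $\zeta_l$. Then $\beta q=\bar\zeta+e$ with $\|e\|=O(m/N)$. Let $L$ be the sum of those hinge terms of one anchor whose margins are at least their truncation locations, viewed as a function on $\mathbb R^{k-1}$. Then $\bar\zeta\in-\partial L(q)$. We claim that $q$ equals $q^*=(k-1)W_2$ when $N$ is a large constant multiple of $m$.

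First, $\langle\bar\zeta,W_2\rangle\ge0$, so $\langle q,W_2\rangle\ge-\|e\|/\beta>(k-1)s$. Thus the term for the anchor's own class belongs to $L$. At $q^*$ all hinge terms are at their corners, so $\beta q^*=(\gamma/2)W_2\in-\partial L(q^*)$. Monotonicity of $\partial L$ gives $\|q-q^*\|\le\|e\|/\beta$. Consequently all $k$ terms belong to $L$, and
$$-\partial L(q^*)=\Big\{\gamma\theta_2W_2-(1-\gamma)\sum_{j\ne2}\theta_jW_j:\ \theta\in[0,1]^k\Big\}.$$
Since $W_2=-\sum_{j\ne2}W_j$, the point $(\gamma/2)W_2$ has a representation with $\theta\in(0,1)^k$. It is therefore interior to this set, and $\beta q^*-e\in-\partial L(q^*)$. Monotonicity now gives $q=q^*$.

For a working observation, $f(x_i)=-sW_2+o(1)$. Its margin for class 1 is near $s/(k-1)$, and its margins for $j\ge3$ are near $-s/(k-1)$. These values lie strictly between the corresponding truncation locations and corners. Its margin $u_i=-\langle f(x_i),W_2\rangle$ is near $s$. With $z_i=\mathbf 1\{u_i\ge s\}$, we obtain $\zeta_i=W_1+(1-\gamma)(1-z_i)W_2$. Substituting in $f(x_i)=v_iq^*+\varepsilon\sum_lQ_{il}\zeta_l$ gives
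$$u_i-s=\varepsilon(1-\gamma)(Qz-b)_i .$$
Hence $z$ solves (3). $\square$

## Appendix F. Proof of Theorem 5

If $g$ has an upward jump at zero, hardness follows from Theorem 3, so assume it has none. Let $q(x)=x^\top Ax/2+e^\top x$ be an instance of (R2). Scale it so that $\|e\|_\infty\le1$ and the symmetric matrix $A$ has absolute row sums at most 1. Constants in $O(\cdot)$ depend only on $g$. It suffices to solve (R2) with tolerance $O(\delta)$ for an arbitrary sufficiently small rational $\delta\le1/(4d)$. Put $\varepsilon=\delta^2$.

The increasing piece of $g$ will cancel the curvature of the penalty, and the right end of its support will form the walls of a box.

*Construction.* Choose a rational $c$, not a breakpoint, with $\kappa=g'(c)>0$. Then $g(c)>0$. Choose an integer $n_1$ and a rational $\eta_1>0$ with $2n_1\eta_1^2\kappa=1$. Let $\mathbf e_j$ be the coordinate vectors of $\mathbb R^d$. Each index in $O$ receives a vector $a_i\in\mathbb R^d$, as follows.

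- For each $j$ there are $n_1$ *cancelling* pairs, with $a_i=\pm\eta_1\mathbf e_j$, $v_i=c$ and $\alpha_i^0=g(c)$.
- For each $j$ there are $n_2$ *wall* pairs, with $a_i=\pm\eta\mathbf e_j$, $v_i=b+\eta\varepsilon$ and $\alpha_i^0=0$. The constants $\eta$ and $n_2$ are chosen below.
- One further index $*$ has $a_*=-\delta\varepsilon e/g(c)$, $v_*=c$ and $\alpha_*^0=g(c)$.

Apply Lemma 2 with $H_{il}=a_i^\top(I+\delta A)^{-1}a_l+\varepsilon^2\mathbf 1\{i=l\}$. For a solution of (A.1), put
$$t=(I+\delta A)^{-1}\sum_{i\in O}\alpha_ia_i,\qquad\tau=\|t\|_\infty,\qquad\xi=|\rho-1|\le1/4 .$$
Then $u_i=\rho v_i+a_i^\top t+\varepsilon^2\alpha_i$ on $O$, and
$$t+\delta At+\delta\varepsilon e\,\alpha_*/g(c)=\Gamma+\Omega,\tag{F.1}$$
where $\Gamma$ and $\Omega$ are the sums of $\alpha_ia_i$ over the cancelling pairs and the walls.

Since $g$ is bounded and is smooth near $c$, every $\alpha\in\mathcal G(u)$ satisfies
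$$\alpha-g(c)=O(|u-c|),\qquad\alpha-g(c)=\kappa(u-c)+O\{(u-c)^2\}.\tag{F.2}$$
In particular $|\Gamma_j|\le C_0\min(1,|t_j|+\xi+\varepsilon)$, where $C_0$ does not depend on $\eta$ or $n_2$. Fix a rational $\eta\le1$ with $0<4\eta C_0\le r$, and then fix $n_2$ with $n_2\beta\eta^2\ge4C_0$.

*A bound on $\tau$.* Suppose that $\tau\ge C_1(\xi+\varepsilon)$ for a large constant $C_1$. By symmetry, take $j$ with $t_j=\tau$. Then (F.1) gives $\Gamma_j+\Omega_j\ge\tau/2$. The walls of coordinate $j$ have margins within $\eta\tau/2$ of $b\pm\eta\tau$. Those with the plus sign have coefficient zero, so $\Omega_j\le0$ and $\tau\le2C_0$. Those with the minus sign then have margins in $[b-r,b-\eta\tau/2]$. Hence
$$\Omega_j\le-n_2\beta\eta^2\tau/2\le-2C_0\tau\le-\Gamma_j,$$
which is a contradiction. Thus $\tau=O(\xi+\varepsilon)$.

*A bound on $\xi$.* Put $E=(\xi+\varepsilon)^2$. By (F.2), $\Gamma_j=t_j+O(E)$ and $\alpha_*-g(c)=O(\xi+E)$. Therefore
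$$\Omega_j=\delta(At+\varepsilon e)_j+O(E).\tag{F.3}$$
In (A.2), the terms linear in $t$ cancel within each cancelling pair, so
$$R'(\rho-1)=O\{d(\xi+E)\}+(b+\eta\varepsilon)\sum_{\text{walls}}\alpha_i .$$
If $\rho<1$, the last term is nonnegative and can be dropped when bounding $\xi$. If $\rho\ge1$, then for each $j$ the walls of one sign have margins above $b$. The wall coefficients of that coordinate then sum to $|\Omega_j|/\eta=O(\delta\varepsilon+\xi+E)$. In both cases $R'\xi=O\{d(\xi+\delta\varepsilon)\}$. Taking $N_0$ to be a large constant multiple of $d$ gives $\xi=O(\delta\varepsilon)$.

*Decoding.* The vector $x=t/\varepsilon$ has bounded coordinates. Up to $O(\varepsilon)$, these can be read from the differences of margins within the cancelling pairs. By (F.3),
$$\partial_jq(x)=\Omega_j/(\delta\varepsilon)+O(\delta),$$
and the walls have margins $b+\eta\varepsilon\{1\pm x_j+O(\delta)\}$. For a large constant $C$, it follows that $\Omega_j\ge0$ if $x_j<1-C\delta$, and $\Omega_j\le0$ if $x_j>-1+C\delta$. Also, $|\Omega_j|=O(\delta\varepsilon)$ and $g(b-v)\ge\beta v$ imply $|x_j|\le1+O(\delta)$. Round every coordinate with $|x_j|\ge1-C\delta$ to its sign. The result solves (R2) with tolerance $O(\delta)$, and Lemma 1 completes the proof of hardness.

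*Completeness.* Let $g$ be polygonal with no upward jump. Since it has compact support and $g(0)>0$, it has an increasing piece. Every polygonal $g$ satisfies the wall condition at the right endpoint $b$ of its support, because it is linear and positive just to the left of $b$. So the problem is CLS-hard.

For membership, let $k=2$ and write $u_i=\theta^\top a_i$, where $\theta$ is the coefficient vector. For a large constant $\kappa$, the function $\chi(u)=\phi(u)+\kappa u^2/2$ is convex and piecewise quadratic. Restrict $\theta$ to a centered box of half-width greater than $\bar g\sum_i\|a_i\|_\infty/(n\lambda)$, and choose $Z$ so that all margins then lie in $(-Z,Z)$.

Split $[-Z,Z]$ at the breakpoints into intervals $[l_m,l_{m+1}]$. Introduce variables $y_{im}\in[0,l_{m+1}-l_m]$ with constraints $\theta^\top a_i=-Z+\sum_my_{im}$, and minimize
$$\sum_{i,m}\{\chi(l_m+y_{im})-\chi(l_m)\}-\frac\kappa2\sum_i(\theta^\top a_i)^2+\frac{n\lambda}2\|\theta\|^2 .$$
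This is a quadratic program over a bounded polytope. At a KKT point, the multiplier $\mu_i$ of the $i$th equality lies in $\partial\chi(u_i)$, by convexity in $y$. Hence $\alpha_i=\kappa u_i-\mu_i\in\mathcal G(u_i)$. The gradient of the Lagrangian in $\theta$ is $n\lambda\theta-\sum_i\alpha_ia_i$. It points strictly outward on the boundary of the box, so $\theta$ is interior and the gradient vanishes. Thus $\theta$ is a fixed point, and (R2) gives membership in CLS. $\square$

## Appendix G. Proof of Theorem 1

If (T) holds, Theorem 2 applies, and each fit is a rational convex quadratic program that can be solved in polynomial time [10].

Suppose that (T) fails. If $g$ has an increasing piece, Theorem 5 applies, since every polygonal $g$ satisfies its wall condition. Otherwise $g$ is nonincreasing between its upward jumps. It has at least one such jump, because it has compact support and $g(0)>0$. As (T) fails, there is an upward jump at zero or a downward jump at a nonzero point. Theorem 3 gives PLS-hardness, which implies CLS-hardness. $\square$
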